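# THE WEAKEST KANTOROVICH-TYPE CONDITION FOR NEWTON'S METHOD IN THE SUPREMUM NORM WHEN ℓ ≥ 50ℓ₀

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\eta$ bound the first step of Newton's method, and let $\ell_0$ and $\ell$ be the center-Lipschitz and Lipschitz constants of the normalized derivative. For $\ell\ge50\ell_0$ we determine exactly which triples $(\eta,\ell_0,\ell)$ guarantee convergence in the real spaces $C[0,1]$ and $l^\infty$. The necessary and sufficient condition is $\ell_0\eta<H(\ell/\ell_0)$, where $H$ is the threshold of an explicit scalar recurrence. For the same ratios, the condition is sufficient in every real Banach space with the 3.2 intersection property, and it is sufficient in every Banach space once $H$ is lowered by $(\ell_0/\ell)^2$. Near the threshold we also find the smallest ball containing the iterates in $C[0,1]$, and show that its radius is not piecewise analytic.

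*Mathematics Subject Classification*: 65J15, 65H10, 49M15, 46B20.

*Key words and phrases*: Newton's method, Newton–Kantorovich theorem, center-Lipschitz condition, majorizing sequence, extremal operator, intersection of balls.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, and let $F$ be a Fréchet-differentiable map from an open set $D\subseteq X$ into $Y$. Newton's method for the equation

$$F(x)=0\tag{1}$$

is the iteration

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0).\tag{2}$$

Suppose that $F'(x_0)$ is invertible and that, for positive constants $\eta,\ell_0,\ell$ and all $x,y\in D$,

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta,\tag{3}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le\ell_0\|x-x_0\|,\tag{4}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le\ell\|x-y\|.\tag{5}$$

We take for $D$ the open ball $U(x_0,1/\ell_0)$, on which (4) makes $F'$ invertible, and we write

$$h=\ell_0\eta,\qquad\kappa=\ell/\ell_0 .$$

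The triple $(\eta,\ell_0,\ell)$ *guarantees convergence in $X$* if, for every $F$ satisfying (3)–(5), the iterates (2) stay in $D$ and converge to a solution of (1).

The Newton–Kantorovich theorem [9] gives the sufficient condition $2\ell\eta\le1$. For $\ell=\ell_0$ a quadratic polynomial shows that it is also necessary, and optimal error bounds are known [7].

For $\ell>\ell_0$ the condition has been weakened many times. Argyros [1] used (4) to estimate the inverses in (2) and obtained $(\ell_0+\ell)\eta\le1$. In [2], which is our starting point, he reduced convergence to the inequalities $\ell_0t_n<1$ for a scalar sequence $\{t_n\}$ and looked for weaker hypotheses implying them. Argyros and Hilout [4] later reached

$$h\le\frac4{4+\sqrt\kappa+\sqrt{\kappa+8}}.\tag{6}$$

Gutiérrez and Hernández [8] studied convergence without (5), and in that setting Dubin [6] proved that $h\le3-2\sqrt2$ suffices. Other refinements use additional constants on smaller domains [3]. Exact worst-case analyses exist for some classes of functions of one variable [12]. To our knowledge, no published condition on $(\eta,\ell_0,\ell)$ has been shown to be necessary and sufficient in an infinite-dimensional space when $\ell>\ell_0$.

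We find such a condition for every $\kappa\ge50$. A space has the *3.2 intersection property* if any three pairwise intersecting closed balls have a common point. The real spaces $C[0,1]$, $l^\infty$, $L^1$ and $\mathbb R^N$ with the maximum norm have this property [10]. In Section 2 we define a number $H(\kappa)$ by a scalar recurrence. For $\kappa\ge50$ we then prove the following.

* The condition $h<H(\kappa)$ guarantees convergence in every space with the 3.2 intersection property. The condition $h\le H(\kappa)-\kappa^{-2}$ guarantees it in every Banach space (Theorem 1).
* In $C[0,1]$ and $l^\infty$ the condition $h<H(\kappa)$ is also necessary (Theorem 2).
* In $C[0,1]$, for $h$ just below $H(\kappa)$, the recurrence gives the smallest ball containing all possible iterates (Corollary 1).

The table compares the admissible values of $h$. The entries are rounded and are not used in the proofs.

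| $\kappa$ | Kantorovich | condition (6) | Dubin | $H(\kappa)$ |
|---|---|---|---|---|
| 50 | 0.010 | 0.214 | 0.172 | 0.314 |
| 100 | 0.005 | 0.164 | 0.172 | 0.292 |
| 1000 | 0.0005 | 0.059 | 0.172 | 0.270 |

The usual majorant argument bounds $\|x_n-x_0\|$ by the sum of the preceding steps, which is wasteful when the iterates oscillate. We compare them instead with an orbit of the modified Newton method, whose majorant is classical [9]. For necessity we build a triangular system in which each iteration brings one new coordinate into play, as in lower bounds for convex optimization [11].

## 2. Majorizing sequences for Newton's method (2)

Throughout the paper $\kappa\ge50$ and $K=\kappa+1$. In all the lemmas we assume $0.25\le h\le0.32$. Put

$$f(t)=h+\frac{t^2}2,\qquad g(t)=f(t)-\frac{2t^2}K,\qquad \omega(r,\mu)=\int_\mu^r\min\{\kappa(r-t),\,r+t\}\,dt.\tag{7}$$

The smaller fixed point of $f$ is $\mu^*=1-\sqrt{1-2h}\le0.4$. Define two sequences by

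$$\mu_2=f(h)+\frac{h^2}{\kappa-1},\qquad r_2=h+\frac{h^2}{2(1-h)},\tag{8}$$

$$\mu_{n+1}=f(\mu_n),\qquad r_{n+1}=T(r_n,\mu_n),\qquad T(r,\mu)=\mu+\frac{f(\mu)-\mu+\omega(r,\mu)}{1-r}.\tag{9}$$

The sequence $\{r_n\}$ stops at its first term $\ge1$, if there is one. Set

$$d_n=r_n+r_{n+1}-2\mu_n.$$

If $\mu\le(1-2/K)r$, then $\omega(r,\mu)=\int_\mu^r(r+t)\,dt-2r^2/K$. Hence, whenever $\mu_n\le(1-2/K)r_n$,

$$r_{n+1}=\frac{h+(3/2-2/K)r_n^2-2\mu_nr_n}{1-r_n},\qquad\text{that is,}\qquad r_{n+1}=g(r_n)+r_nd_n.\tag{10}$$

On the set $0\le\mu\le\mu^*$, $\mu\le r<1$, the function $T$ increases with $r$. It decreases strictly with $\mu$, because

$$(1-r)\,\partial_\mu T=\mu-r-\min\{\kappa(r-\mu),r+\mu\}.$$

The function

$$\Omega(p,\mu)=\mu+p+\frac{\omega(\mu+p,\mu)}p=\mu+p+\int_0^1\min\{\kappa p\theta,\ 2\mu+(2-\theta)p\}\,d\theta\tag{11}$$

increases strictly in both variables. So the equation $\Omega(p,\mu^*)=1$ has a unique root $p^*\in(0,1-\mu^*)$. This root is continuous and strictly decreasing in $h$, and nonincreasing in $\kappa$. Put $r^*=\mu^*+p^*$. Since $\Omega(p,\mu)<3(\mu+p)$, we have $r^*>1/3$. Moreover,

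$$(1-r)\big(T(r,\mu^*)-r\big)=(r-\mu^*)\big(\Omega(r-\mu^*,\mu^*)-1\big).\tag{12}$$

Finally,

$$\mu_2<r_2<\mu^*<r_3.\tag{13}$$

Indeed, $r_2-\mu_2=h^2\big(\frac h{2(1-h)}-\frac1{\kappa-1}\big)>0.009$ and $0<\mu^*-r_2=\frac{\mu^{*4}}{8(1-h)}<0.005$, so that

$$(1-r_2)(r_3-\mu^*)=(\mu^*-\mu_2)\Big(r_2-\frac{\mu_2+\mu^*}2\Big)+\omega(r_2,\mu_2)>0.$$

It follows that $\mu_n$ increases strictly to $\mu^*$ and that $r_n>\mu_n$ for all $n$.

**LEMMA 1.** *Let $h_\kappa=0.29$ for $\kappa\le100$ and $h_\kappa=0.25$ for $\kappa>100$. There is a number $H=H(\kappa)\in(h_\kappa,0.32)$ with the following properties.*

(A) *If $h<H$, then $r_{n+1}<r_n$ for some $n$, and from there on $r_n$ decreases to $\mu^*$.*

(B) *If $h=H$, then $r_n$ increases strictly to $r^*$.*

(C) *If $h>H$, then $r_n$ increases strictly until it reaches a value $\ge1$.*

*Proof.* We first show that every $h$ has one of the three behaviours. If $r_{n+1}\le r_n$, then $r_{n+2}<T(r_{n+1},\mu_n)\le r_{n+1}$. Thus the sequence either increases strictly or eventually decreases strictly.

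The sequence cannot converge to $1$, since $T$ blows up there. By (12) its only possible limits are $\mu^*$ and $r^*$. If $r^*\le r_n<1$, then $r_{n+1}>T(r_n,\mu^*)\ge r_n$, and we get behaviour (C). Consequently, an eventually decreasing sequence tends to $\mu^*$. An infinite increasing sequence tends to $r^*$, by (13).

Next put $p_n=r_n-\mu_n$ and $\Delta_n=\mu_{n+1}-\mu_n$. Then

$$p_{n+1}=\frac{r_n\Delta_n+\omega(\mu_n+p_n,\mu_n)}{1-r_n},\qquad\Delta_{n+1}=\frac{\mu_n+\mu_{n+1}}2\,\Delta_n.$$

The positive quantities $\mu_2$, $p_2$ and $\Delta_2=h^2\big(\frac{(\mu_2/h)^2-1}2-\frac1{\kappa-1}\big)$ increase with $h$. By induction, so do $\mu_n$, $p_n$ and $\Delta_n$. If $h$ has behaviour (A) or (B) and $h'<h$, then $r_n(h')<1$ for all $n$, and

$$\lim p_n(h')\le p^*(h)<p^*(h').$$

So $h'$ has behaviour (A).

Behaviour (A) means that $r_{n+1}<r_n$ for some $n$, and behaviour (C) means that $r_n>r^*$ for some $n$. Both are open conditions on $h$. It therefore suffices to show that $h_\kappa$ has behaviour (A) and $0.32$ has behaviour (C).

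As $\kappa$ grows, $\mu_n$ decreases and $\omega$ increases, so $r_n$ increases. This comparison includes the limiting recurrence with $\kappa=\infty$. Formula (10) applies in the following three cases and gives:

* for $h=0.25$, $\kappa=\infty$: $r_2<r_3<r_4=0.3031\ldots$ and $r_5=0.3025\ldots$;
* for $h=0.29$, $\kappa=100$: $r_2<\dots<r_6=0.3726\ldots$ and $r_7=0.3721\ldots$;
* for $h=0.32$, $\kappa=50$: $r_4=0.4295\ldots$ and $r^*=0.4267\ldots$.

The first case shows that for $h=0.25$ and every $\kappa$ we have $r_n<0.304<r^*$ for all $n$, which is (A). The second gives (A) for $h=0.29$ and $\kappa\le100$. The third gives (C) for $h=0.32$ and every $\kappa\ge50$. ∎

**REMARK 1.** For $0.25\le h\le0.32$ the condition $h<H(\kappa)$ is a finite test: it holds exactly when some term of $\{r_n\}$ is smaller than its predecessor.

We need two auxiliary sequences. Put

$$\delta=\frac{2h}{\kappa-1},\quad\alpha_2=f(h)+h\delta,\quad\beta_2=f(h+\delta),\quad\alpha_{n+1}=f(\alpha_n),\quad\beta_{n+1}=f(\beta_n).\tag{14}$$

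Then $\delta\le h^2/2$, $\ \alpha_2+\beta_2-2\mu_2=\kappa\delta^2/2$, and $\mu_n\le\alpha_n\le\beta_n\le\alpha_{n+1}<\mu^*$.

**LEMMA 2.** *Let $h\ge h_\kappa$. If $n\ge2$ and $r_2\le\dots\le r_{n+1}$, then*

$$\mu_n\le(1-2.11/K)\,r_n.\tag{15}$$

*If $h=H$, then also $\alpha_n\le(1-2/K)r_n$ for all $n\ge2$.*

*Proof.* Put $\Gamma_j=\frac h{2-h}\big(h-\frac{j(1-h)}{\kappa-1}\big)$. Then $1-\mu_2/r_2=\Gamma_2$ and $1-\alpha_2/r_2=\Gamma_4$, and both increase with $h$ and $\kappa$. At $(h,\kappa)=(0.29,50)$ we have $\Gamma_2>0.0442$ and $\Gamma_4>0.0393$. At $(0.25,100)$ both exceed $0.031$. Hence

$$\Gamma_2\ge2.21/K+0.0005,\qquad\Gamma_4\ge2/K.\tag{16}$$

This proves both assertions for $n=2$.

By (10),

$$(1-r)\big(T(r,(1-2.11/K)r)-r\big)=Q(r):=h-r+(1/2+2.22/K)r^2.$$

The smaller root of $Q$ is $\theta r_2$, where

$$\theta=\frac{4(1-h)}{(2-h)(1+S)},\qquad S=\sqrt{1-(2+8.88/K)h}\le1-h.$$

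The logarithmic derivative of $\theta$ in $h$ is at least $\frac1{S(1+S)}-\frac1{(1-h)(2-h)}\ge0$, and $\theta$ decreases with $K$. Evaluating at $h=0$ and at $(h,K)=(0.32,51)$ gives $1\le\theta\le1.044$. From (10), (16) and $Q(\theta r_2)=0$ we obtain

$$(1-r_2)(r_3-\theta r_2)=2r_2^2\Big(\Gamma_2-\frac{1+1.11\theta^2}K-\frac{(\theta-1)^2}4\Big)\ge0.$$

Since $Q(1/2)<0$, it follows that $Q(r)\le0$ whenever $r_3\le r\le1/2$.

Now let $n\ge3$. If $r_n>1/2$, then (15) follows from $\mu_n\le0.4$. If $r_n\le1/2$ and (15) fails, then

$$r_{n+1}<T(r_n,(1-2.11/K)r_n)\le r_n,$$

contrary to the hypothesis.

For $h=H$, inequality (15) holds for all $n$. For $n\ge3$, (13) gives

$$\alpha_n-\mu_n\le\mu^*(\alpha_2-\mu_2)\le\frac{r_nh^2}{\kappa-1}\le\frac{0.11\,r_n}K,$$

and the second assertion follows. ∎

## 3. Semilocal convergence analysis for Newton's method (2)

On the open unit ball of $X$ define

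$$\Phi(z)=z-\ell_0F'(x_0)^{-1}F(x_0+z/\ell_0),$$

and put $z_n=\ell_0(x_n-x_0)$. Conditions (3)–(5) become

$$\|\Phi(0)\|\le h,\qquad\|\Phi'(z)\|\le\|z\|,\qquad\|\Phi'(z)-\Phi'(z')\|\le\kappa\|z-z'\|,\tag{17}$$

and (2) becomes

$$z_0=0,\qquad z_{n+1}=\Phi(z_n)+\Phi'(z_n)(z_{n+1}-z_n).\tag{18}$$

Conversely, every $\Phi$ satisfying (17) arises from some $F$. Equation (18) determines $z_{n+1}$ uniquely when $\|z_n\|<1$. Solutions of (1) correspond to fixed points of $\Phi$. There is at most one, because

$$\|\Phi(z)-\Phi(z')\|\le\tfrac12(\|z\|+\|z'\|)\,\|z-z'\|.\tag{19}$$

If $\|m\|\le\nu\le r<1$ and $\|z-m\|\le r-\nu$, then

$$\|\Phi(z)-\Phi(m)\|\le f(r)-f(\nu),\qquad\|\Phi(z)-\Phi(m)-\Phi'(z)(z-m)\|\le\omega(r,\nu).\tag{20}$$

To see this, parametrize the segment from $m$ to $z$ affinely by $t\in[\nu,r]$. The speed is at most $1$, and the point with parameter $t$ has norm at most $t$ and distance at most $r-t$ from $z$. Integration of (17) gives (20). In particular, $\|\Phi(z)\|\le\|\Phi(0)\|+\|z\|^2/2$.

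**LEMMA 3.** *Assume (17) and let $y=\Phi(z_1)$. There are $a,b\in X$ such that*

$$\begin{aligned}\|a-y\|&\le\alpha_2-f(h),&\|b-y\|&\le\beta_2-f(h),\\ \|a-b\|&\le\alpha_2+\beta_2-2\mu_2,&\|z_2-a\|&\le r_2-\alpha_2,\end{aligned}\tag{21}$$

*and such that, for $m\in X$ and $\nu<1$,*

$$\|m-y\|\le\nu-f(h)\quad\Longrightarrow\quad\|m\|\le\nu\ \text{ and }\ \|\Phi(m)-b\|\le f(\nu)-\beta_2.\tag{22}$$

*Proof.* We have $z_1=\Phi(0)$, so $\|z_1\|\le h$ and $\|y-z_1\|\le h^2/2$. By (18), $\|z_2-z_1\|\le r_2-h$. Let

$$w=z_1+\frac{2\delta}{h^2}(y-z_1),\qquad a=y+\Phi'(z_1)(w-z_1),\qquad b=\Phi(w).$$

Then $\|w-z_1\|\le\delta$ and $\|y-w\|\le h^2/2-\delta$. The first two bounds in (21) follow from (17) and (20). The third is the Taylor estimate $\|a-b\|\le\kappa\delta^2/2$.

Since $r_2=f(h)+h(r_2-h)$, equation (18) gives

$$\|z_2-w\|\le\|y-w\|+h\|z_2-z_1\|\le r_2-h-\delta.$$

As $z_2-a=\Phi'(z_1)(z_2-w)$, the fourth bound follows.

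Under the hypothesis of (22) we have $\|w\|\le h+\delta$ and $\|m-w\|\le\nu-h-\delta$. So (22) follows from (20). ∎

**LEMMA 4.** *Assume (17). Let $\nu_2<\mu^*$, $\nu_{n+1}=f(\nu_n)$ and $m_{n+1}=\Phi(m_n)$. Suppose that either $\nu_n=\mu_n$ for all $n$, or $\mu_n\le\nu_n\le(1-2/K)r_n$ for all $n$. Suppose also that*

$$\|m_2\|\le\nu_2,\qquad\|z_2-m_2\|\le r_2-\nu_2,\qquad\|m_{n+1}-m_n\|\le\nu_{n+1}+\nu_n-2\mu_n\quad(n\ge2).\tag{23}$$

*Then, for as long as the right-hand sides are defined,*

$$\|z_n-m_n\|\le r_n-\nu_n,\qquad\|z_n\|\le r_n,\qquad\|z_{n+1}-z_n\|\le d_n\qquad(n\ge2).\tag{24}$$

*Proof.* By induction $\|m_n\|\le\nu_n$, so the first bound in (24) implies the second. Assume the first bound for some $n$ with $r_n<1$. By (18),

$$z_{n+1}-m_{n+1}=\big[\Phi(z_n)-\Phi(m_n)-\Phi'(z_n)(z_n-m_n)\big]+\Phi'(z_n)(z_{n+1}-m_n).\tag{25}$$

Put $q=r_{n+1}+\nu_n-2\mu_n$. By (20), the assumption on $\nu_n$, and (9), the bracket has norm at most

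$$\omega(r_n,\nu_n)=\omega(r_n,\mu_n)-\int_{\mu_n}^{\nu_n}(r_n+t)\,dt=r_{n+1}-\nu_{n+1}-r_nq.$$

Adding $m_{n+1}-m_n$ to (25) and using (23), we get $(1-r_n)\|z_{n+1}-m_n\|\le(1-r_n)q$. Then (25) gives $\|z_{n+1}-m_{n+1}\|\le r_{n+1}-\nu_{n+1}$. Finally, $\|z_{n+1}-z_n\|\le q+r_n-\nu_n=d_n$. ∎

**THEOREM 1.** *Let $F$ satisfy (3)–(5) on $D=U(x_0,1/\ell_0)$, with $\kappa\ge50$.*

(a) *If $X$ has the 3.2 intersection property and $0.25\le h\le0.32$, then, for as long as the right-hand sides are defined,*

$$\ell_0\|x_n-x_0\|\le r_n,\qquad\ell_0\|x_{n+1}-x_n\|\le d_n\qquad(n\ge2).\tag{26}$$

(b) *If $X$ has the 3.2 intersection property and $h<H(\kappa)$, then the iterates (2) stay in $D$ and converge quadratically to the unique solution of (1) in $D$.*

(c) *If $X$ is any Banach space and $h\le H(\kappa)-\kappa^{-2}$, then the conclusion of* (b) *holds.*

*Proof.* (a) Consider the closed balls with centers $y$, $a$, $b$ and radii $\mu_2-f(h)$, $\alpha_2-\mu_2$, $\beta_2-\mu_2$. By (21) they intersect pairwise, so they have a common point $m_2$. From (21) and (22),

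$$\|m_2\|\le\mu_2,\qquad\|z_2-m_2\|\le r_2-\mu_2,\qquad\|\Phi(m_2)-m_2\|\le(\mu_3-\beta_2)+(\beta_2-\mu_2).$$

Put $m_{n+1}=\Phi(m_n)$. By (20), $\|m_{n+1}-m_n\|\le\mu_{n+1}-\mu_n$ for all $n\ge2$. Lemma 4 applies with $\nu_n=\mu_n$ and gives (26).

(b) Increasing $\eta$ if necessary, we may assume $h\ge0.25$. The sequence $\{m_n\}$ from (a) converges to a fixed point $z^*$ of $\Phi$. By Lemma 1(A) and (24), all $z_n$ lie in the unit ball and $\|z_n-m_n\|\to0$. The convergence is quadratic, since (25) with $z^*$ in place of $m_n$ and $m_{n+1}$ gives

$$\|z_{n+1}-z^*\|\le\frac{\kappa\|z_n-z^*\|^2}{2(1-\|z_n\|)}.$$

(c) Put $\varepsilon=\kappa^{-2}$. We form all scalar sequences with $h=H$, so that $\|\Phi(0)\|\le h-\varepsilon$. Let $\{a_n\}$ and $\{b_n\}$ be the orbits under $\Phi$ of the points $a_2=a$ and $b_2=b$ of Lemma 3. Since $\|\Phi(z)\|\le f(\|z\|)-\varepsilon$, we have

$$\|a_n\|\le\alpha_n-\varepsilon,\qquad\|b_n\|\le\beta_n-\varepsilon.$$

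Put

$$\sigma_n=\alpha_{n+1}-\beta_n,\quad\tau_n=\alpha_n+\beta_n-2\mu_n,\quad\lambda_n=\frac{\alpha_{n+1}+\beta_n}2,\quad\lambda_n'=\frac{\alpha_n+\beta_n}2\le\lambda_n.$$

Direct calculation gives

$$\sigma_{n+1}=\lambda_n\sigma_n,\qquad0\le\lambda_n'\tau_n-\tau_{n+1}=(\alpha_n-\mu_n)(\beta_n-\mu_n)\le\tau_n^2/4.$$

In particular, $\tau_n^2/(\sigma_n+\tau_n)$ is nonincreasing. We have $\tau_2=2\kappa h^2/(\kappa-1)^2$ and $\sigma_2+\tau_2=\alpha_3-f(h)\ge h^3/2$. Hence this quotient is at most $8h\kappa^2/(\kappa-1)^4<4\varepsilon$ for all $n$.

We claim that

$$\|a_{n+1}-b_n\|\le\sigma_n,\qquad\|a_{n+1}-b_n\|+\|b_n-a_n\|\le\sigma_n+\tau_n.\tag{27}$$

For $n=2$ this follows from (21) and (22). By (19), passing from $n$ to $n+1$ multiplies the two norms by at most $\lambda_n-\varepsilon$ and $\lambda_n'-\varepsilon$, respectively. So the first inequality persists, and the new sum is at most

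$$(\lambda_n-\lambda_n')\sigma_n+(\lambda_n'-\varepsilon)(\sigma_n+\tau_n)\le\sigma_{n+1}+\lambda_n'\tau_n-\tau_n^2/4\le\sigma_{n+1}+\tau_{n+1}.$$

This proves (27).

By (21), (27) and Lemma 2, Lemma 4 applies with $m_n=a_n$ and $\nu_n=\alpha_n$. Thus $\|z_n\|<r^*<1$ for all $n$. By (19), $a_n$ converges to a fixed point $z^*$ with $\|z^*\|\le\bar\mu:=\mu^*-\varepsilon$. The errors $e_n=\|z_n-z^*\|$ satisfy $\limsup e_n\le r^*-\mu^*=p^*$.

Since $\Omega(p^*,\bar\mu)<1$, there is $p>p^*$ with $\Omega(p,\bar\mu)<1$. For large $n$ we have $e_n\le p$. Then (20) and (25), applied with $z^*$, together with (11) give

$$e_{n+1}\le\frac{\omega(\bar\mu+e_n,\bar\mu)}{1-\bar\mu-e_n}\le\frac{\Omega(p,\bar\mu)-\bar\mu-p}{1-\bar\mu-p}\,e_n.$$

The last quotient is smaller than $1$, so $e_n\to0$. The convergence is quadratic as in (b). ∎

## 4. Necessity of the convergence condition

We now construct operators for which (26) holds with equality. Call a $C^1$ function $\psi:\mathbb R^k\to\mathbb R$ *admissible* if

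$$\psi(0)=h,\qquad\|\nabla\psi(z)\|_1\le\|z\|_\infty,\qquad\|\nabla\psi(z)-\nabla\psi(z')\|_1\le\kappa\|z-z'\|_\infty.$$

Suppose that each component of a map on $\mathbb R^N$ or $l^\infty$ is an admissible function of finitely many coordinates. Then the map is Fréchet differentiable and satisfies (17) in the supremum norm.

For $r>0$ define $\gamma_r$ on $\mathbb R$ by

$$\gamma_r(0)=h,\qquad\gamma_r'(s)=\min\big\{s,\ \max\{-r,\ -r+\kappa(r-s)\}\big\}.$$

This function is admissible and equals $f$ for $s\le(1-2/K)r$. It satisfies $\gamma_r(r)=g(r)$ and $\gamma_r'(r)=-r$. The main step is to combine it with a second prescribed value and gradient without increasing either constant.

**LEMMA 5.** *Let $0<\mu\le(1-2.11/K)r$ and $r\le R\le4\mu$. There is an admissible function $\psi(s,t)$, jointly continuous in $(s,t,\mu,r,R)$, such that*

(i) *$\psi=g(r)$ and $\nabla\psi=(-r,0)$ at every point $(r,t)$ with $t\le r$;*

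(ii) *$\psi=2f(\mu)-g(R)$ and $\nabla\psi=(0,R)$ at the point $(2\mu-R,R)$.*

*Proof.* We use the coordinates $A=(s+t)/2$ and $B=(t-s)/2$. Then $s=A-B$, $t=A+B$ and $\max\{|s|,|t|\}=|A|+|B|$. A piecewise quadratic $C^1$ function with $\psi(0)=h$ is admissible provided that

$$|\psi_A|,|\psi_B|\le|A|+|B|,\qquad|\psi_{AA}|,|\psi_{AB}|,|\psi_{BB}|\le\kappa\quad\text{a.e.}$$

Put

$$q=R-\mu,\qquad c=q/R,\qquad K'=(1-c^2)K,\qquad s_0=(1-2/K)r>\mu.$$

Then $2.11/K\le c\le3/4$, and so $K'>22$. Moreover,

$$c\Big(K'-\frac{2K}{K-2}\Big)\ge2.\tag{28}$$

Indeed, the left side is concave in $c$, and for $K\ge51$ it exceeds $2$ at both ends of the range of $c$.

*Construction.* Consider the following six affine functions.

| | $\partial_A$ | $\partial_B$ |
|---|---|---|
| $V_1=r$ | $0$ | $0$ |
| $V_2=r+\kappa(s-r)$ | $\kappa$ | $-\kappa$ |
| $V_3=-t$ | $-1$ | $-1$ |
| $V_4=-t+2R+K(B-q)+cK(A-\mu)$ | $cK-1$ | $\kappa$ |
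| $V_5=-t+2R+K'(B-q)$ | $-1$ | $K'-1$ |
| $V_6=t$ | $1$ | $1$ |

On the half-plane $B\ge0$ let

$$V_-=\max\{\min\{V_1,V_2\},V_3\},\qquad V_+=\min\{V_4,V_5,V_6\},\qquad V=\max\{V_-,V_+\}.$$

Define

$$\psi=\gamma_r(A-B)\quad(B\le0),\qquad\psi=\gamma_r(A)+\int_0^BV(A,\zeta)\,d\zeta\quad(B\ge0).$$

This formula is continuous in the point and the parameters. By (28), $K'q>2R$, so $V_5<V_3$ on the line $B=0$. Hence $V=V_-=-\gamma_r'(A)$ on that line. The six slopes $\partial_BV_i$ are distinct, so $V$ has no break along a line $A=\text{const}$. It follows that $\psi_A=\gamma_r'(A)+\int_0^B\partial_AV\,d\zeta$ is continuous. Thus $\psi$ is piecewise quadratic and $C^1$ on the plane, and (i) holds.

*Order of the pieces.* Fix $A$ and let $B$ increase from $0$. The function $V_-$ is nonincreasing and runs through $V_1,V_2,V_3$ in this order, possibly omitting the first one or two. It equals $V_3$ exactly for

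$$B\ge B_0:=\frac K{K-2}\max\{A-s_0,0\}.$$

The function $V_+$ is strictly increasing and runs through some of $V_4,V_5,V_6$ in this order. So $V$ switches once from $V_-$ to $V_+$.

We claim that

$$c(V+t)\le2(B-B_0)\quad\text{wherever }V=V_+=V_4.\tag{29}$$

At such a point $V_4\le V_5$, which means $A-\mu\le c(q-B)$. If $B\ge q$, then $A\le\mu$ and $B_0=0$, and $V\le V_6$ gives

$$c(V+t)\le2ct\le2c(R+B-q)\le2B.$$

If $B\le q$, then $B_0\le cK(q-B)/(K-2)$, and $V\le V_5$ and (28) give

$$c(V+t)\le2q-cK'(q-B)\le2(B-B_0).$$

This proves (29). Since $V\ge-t$, it shows that $V_4$ is used only for $B\ge B_0$. The lines $V_2=V_3$ and $V_3=V_4$ meet in a single point. So, except for at most one value of $A$, the piece $V_4$ can be entered only from $V_3$.

*First derivatives.* Only $B\ge0$ needs checking. We have $V\ge-t$, $\min\{V_1,V_2\}\le s$ and $V_+\le t$. Hence $|\psi_B|=|V|\le|A|+B$. Since $\partial_AV\ge-1$, we also have $\psi_A\ge\gamma_r'(A)-B\ge-|A|-B$.

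It remains to show that $E=\psi_A-t$ is nonpositive. We integrate $\partial_BE=\partial_AV-1$ from $B=0$, where $\psi_A=-V$.

* On the pieces $V_1$ and $V_2$ we get $E=-V-t\le0$.
* On $V_3$ we get $E=-2(B-B_0)\le0$.
* On $V_4$ we get $E=c(V+t)-2(B-B_0)\le0$, by (29).
* On $V_5$ and $V_6$ we have $\partial_BE\le0$, so $E$ stays nonpositive.

*Second derivatives.* The table gives $|\psi_{AB}|,|\psi_{BB}|\le\kappa$. On passing from a piece $V_i$ to the next piece $V_j$, the quadratic polynomial representing $\psi$ changes by $(V_j-V_i)^2/(2\partial_B(V_j-V_i))$. Thus $\psi_{AA}$ changes by

$$J_{ij}=\frac{(\partial_AV_j-\partial_AV_i)^2}{\partial_BV_j-\partial_BV_i}.$$

We have $\psi_{AA}=0$ on $V_1$ and $\psi_{AA}=-\kappa$ on $V_2$. On $V_3$ its value is $1$ or $-\kappa+J_{23}=3+4/(K-2)$. Also $J_{56}=-4/(K'-2)\in(-1,0)$. There are three ways to enter $V_+$.

* *From $V_1$ or $V_3$ into $V_5$ or $V_6$.* The jump lies in $[0,2]$, so $\psi_{AA}$ stays in $[-1,6]$.
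* *From $V_2$ into $V_5$ or $V_6$.* The jump is $K^2/(K+K'-2)$ or $(K-2)^2/K$. Both lie in $[K/2,K]$, so $\psi_{AA}$ stays in $[-\kappa,1]$.
* *From $V_3$ into $V_4$.* The jump is $c^2K$, so $1+c^2K\le\psi_{AA}\le4+c^2K\le\kappa$ on $V_4$. All later jumps are negative, with $J_{46}=-(cK-2)^2/(K-2)\ge-c^2K$ and $J_{45}=-K$. The smallest possible value is therefore $1+c^2K-K-4/(K'-2)$. It is at least $1-K=-\kappa$, because (28) gives $cK\cdot c(K'-2)\ge4$.

Hence $\psi$ is admissible.

*Property* (ii). The point in question is $A=\mu$, $B=q$. On the segment $A=\mu$, $0\le B\le q$ we have $B_0=0$ and $V+t=\max\{0,\,2R+K(B-q)\}$. At its upper end, therefore,

$$\psi=f(\mu)-\int_\mu^Rt\,dt+\frac{2R^2}K=2f(\mu)-g(R),\qquad\psi_B=R,\qquad E=2cR-2q=0.$$

So $\psi_A=\psi_B=R$, that is, $\psi_s=0$ and $\psi_t=R$. ∎

**LEMMA 6.** *Let $h\ge h_\kappa$.*

(a) *If $N\ge2$ and $r_2\le\dots\le r_{N+1}$, there is a map $\Phi$ satisfying (17) on all of $\mathbb R^N$, with the maximum norm, such that*

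$$\|z_{n+1}\|=r_{n+1},\qquad\|z_{n+1}-z_n\|=d_n\qquad(2\le n\le N).$$

(b) *If $h=H$, there is a map $\Phi$ satisfying (17) on all of $l^\infty$ for which these equalities hold for every $n\ge2$. It maps convergent sequences to convergent sequences.*

*Proof.* Denote the coordinate functionals by $u_2,u_3,\dots$ and the components of $\Phi$ by $\Phi_2,\Phi_3,\dots$. Let $\Phi_2=\varphi(u_2)$, where

$$\varphi(0)=h,\qquad\varphi'(t)=\min\big\{t,\ \max\{-t,\ h-\kappa(t-h),\ r_2-\kappa(r_2-t)\}\big\}.$$

This function is admissible and equals $f$ for $t\le h$. On $[h,r_2]$ the graph of $\varphi'(t)+t$ bounds two triangles, with bases $[h,h+\delta]$ and $[(1-2/K)r_2,r_2]$ and heights $2h$ and $2r_2$. The bases are disjoint, by (15) and the inequality $h+\delta<\mu_2$. Hence

$$\varphi(r_2)=2f(h)-f(r_2)+h\delta+\frac{2r_2^2}K=2\mu_2-g(r_2),\qquad\varphi'(r_2)=r_2.$$

For $2\le n<N$ in case (a), and for all $n\ge2$ in case (b), let

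$$\Phi_{n+1}=\psi(u_n,u_{n+1}),$$

where $\psi$ is given by Lemma 5 with $(\mu,r,R)=(\mu_n,r_n,r_{n+1})$. Its hypotheses hold by (15) and because $r_{n+1}<1<4\mu_n$. In case (a), let the last component be $\Phi_{N+1}=\gamma_{r_N}(u_N)$.

The map $\Phi$ satisfies (17), so (26) applies to it. We prove by induction, for $n\le N$ in case (a) and for all $n$ in case (b), that

$$u_n(z_n)=r_n,\qquad\Phi_n(z_n)=2\mu_n-g(r_n),\qquad\Phi_n'(z_n)=r_nu_n.\tag{30}$$

By (18), $u_2(z_1)=h$ and $u_2(z_2)=r_2$, so (30) holds for $n=2$.

Assume (30) for some $n$. By (18), the number $\xi=u_n(z_{n+1})$ is the unique solution of

$$\xi=2\mu_n-g(r_n)+r_n(\xi-r_n).$$

By (15) and (10) this solution is

$$u_n(z_{n+1})=r_n-d_n=2\mu_n-r_{n+1}.$$

Next, (26) gives $u_{n+1}(z_n)\le r_n$. By Lemma 5(i), or by the definition of the last component, $\Phi_{n+1}(z_n)=g(r_n)$ and $\Phi_{n+1}'(z_n)=-r_nu_n$. Therefore

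$$u_{n+1}(z_{n+1})=g(r_n)+r_nd_n=r_{n+1}.$$

Together with (26), the last two displays prove the asserted equalities for $n$. Unless $\Phi_{n+1}$ is the last component, they also give (30) for $n+1$, by Lemma 5(ii).

In case (b) the parameters $(\mu_n,r_n,r_{n+1})$ converge to $(\mu^*,r^*,r^*)$. The continuity statement in Lemma 5 then shows that $\Phi$ preserves convergent sequences. ∎

We can now state the main result.

**THEOREM 2.** *Let $\kappa=\ell/\ell_0\ge50$, and let $X$ be the real space $C[0,1]$ or $l^\infty$. The triple $(\eta,\ell_0,\ell)$ guarantees convergence in $X$ if and only if*

$$\ell_0\eta<H(\kappa).\tag{31}$$

*If (31) fails, there is an operator satisfying (3)–(5) on the whole of $X$ whose Newton iterates stay in $D$ and do not converge. If $\ell_0\eta>H(\kappa)$, then for some $N$ the triple also fails to guarantee convergence in $\mathbb R^N$ with the maximum norm.*

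*Proof.* Sufficiency is Theorem 1(b). For necessity it is enough to treat $h=H$, since (3) is an upper bound. The map $\Phi$ of Lemma 6(b) satisfies

$$\|z_n\|<r^*<1,\qquad\|z_{n+1}-z_n\|=d_n\to2p^*>0.$$

This settles the case $X=l^\infty$.

Let $Z\subset l^\infty$ be the closed subspace of convergent sequences. It is invariant under $\Phi$, so it contains the iterates $z_n$. Define $P:C[0,1]\to Z$ by evaluation at the points $1,1/2,1/3,\dots$. Define $L:Z\to C[0,1]$ by piecewise linear interpolation at these points, with the limit as the value at $0$. Both maps have norm one and $PL=I$. Hence $L\circ\Phi\circ P$ satisfies (17) on $C[0,1]$, and its iterates (18) are $Lz_n$. They stay in the unit ball and do not converge.

If $h>H$, we may lower $h$ so that $H<h\le0.32$. By Lemma 1(C) there is $N$ with $r_N<1\le r_{N+1}$. Lemma 6(a) gives an operator on $\mathbb R^N$ with $x_{N+1}\notin D$. ∎

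**REMARK 2.** For $\kappa\ge50$, Theorems 1(c) and 2 show that the supremum of the values of $h$ which guarantee convergence in *all* Banach spaces lies in $[H(\kappa)-\kappa^{-2},\,H(\kappa)]$. We do not determine it within this interval. Nor do we determine the thresholds for $1<\kappa<50$, for a fixed finite dimension, or for Hilbert spaces.

We turn to the location of the iterates. Fix $\kappa\ge50$. For $h<H(\kappa)$ let $\varrho(h)$ be the supremum of $\ell_0\|x_n-x_0\|$ over all $n$ and all operators on $C[0,1]$ satisfying (3)–(5).

**COROLLARY 1.** *For $h_\kappa\le h<H$ we have $\varrho(h)=\max_nr_n$, and the supremum is attained. The function $\varrho$ is not real-analytic on any interval $(H-\varepsilon,H)$.*

*Proof.* By (13) and the proof of Lemma 1, the sequence $\{r_n\}$ increases up to its largest term $r_{N+1}$, where $N\ge2$. The formula follows from (26) and Lemma 6(a), transferred to $C[0,1]$ by evaluation and interpolation at $N$ points.

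Let $\tilde r_n(h)$ be the rational functions of $h$ obtained by using (10) at every step. By Lemma 2, each value $\varrho(h)$ equals some $\tilde r_n(h)$, and $r_n(H)=\tilde r_n(H)$ for all $n$.

Suppose that $\varrho$ is analytic on $(H-\varepsilon,H)$. It agrees with a single $\tilde r_M$ at uncountably many points, and hence on the whole interval. Letting $h\uparrow H$ in the inequality $r_{M+1}(h)\le\varrho(h)$, we get $r_{M+1}(H)\le r_M(H)$. This contradicts Lemma 1(B). ∎

**REMARK 3.** For $\ell=\ell_0$ the optimal radius is Kantorovich's $1-\sqrt{1-2h}$. Every function of one variable definable in the real field with exponentiation is analytic outside a finite set [5]. So for $\kappa\ge50$ no finite formula built from arithmetic operations, radicals, exponentials, logarithms and case distinctions expresses $\varrho$.

**EXAMPLE 1.** In $X=Y=C[0,1]$ consider

$$F(x)(s)=x(s)-v(s)-\int_0^1G(s,t)\,\chi(x(t))\,dt,\qquad\chi(u)=\int_0^u\tau\cos(99\tau)\,d\tau,$$

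where $G$ is continuous, $\max_s\int_0^1|G(s,t)|\,dt=1$ and $\|v\|=0.29$. Take $x_0=0$. Then $F'(x_0)=I$, and (3)–(5) hold on the unit ball with

$$\eta=0.29,\qquad\ell_0=1,\qquad\ell=100.$$

With these constants the Newton–Kantorovich condition, condition (6) and Dubin's condition all fail. The computation in the proof of Lemma 1 gives $r_7<r_6=0.3726\ldots$, so (31) holds. By Theorem 1, Newton's method converges quadratically and all its iterates satisfy $\|x_n\|<0.373$.

## References

[1] I. K. Argyros, *On the Newton–Kantorovich hypothesis for solving equations*, J. Comput. Appl. Math. 169 (2004), 315–332.

[2] I. K. Argyros, *A new approach for finding weaker conditions for the convergence of Newton's method*, Appl. Math. (Warsaw) 32 (2005), 465–475.

[3] I. K. Argyros and S. George, *Kantorovich-like convergence theorems for Newton's method using restricted convergence domains*, Numer. Funct. Anal. Optim. 40 (2019), 303–318.

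[4] I. K. Argyros and S. Hilout, *Weaker conditions for the convergence of Newton's method*, J. Complexity 28 (2012), 364–387.

[5] L. van den Dries and C. Miller, *On the real exponential field with restricted analytic functions*, Israel J. Math. 85 (1994), 19–56.

[6] A. Dubin, *An improved convergence theorem for the Newton method under relaxed continuity assumptions*, arXiv:1503.03543 (2015).

[7] W. B. Gragg and R. A. Tapia, *Optimal error bounds for the Newton–Kantorovich theorem*, SIAM J. Numer. Anal. 11 (1974), 10–13.

[8] J. M. Gutiérrez and M. A. Hernández, *Newton's method under weak Kantorovich conditions*, IMA J. Numer. Anal. 20 (2000), 521–532.

[9] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.

[10] J. Lindenstrauss, *Extension of compact operators*, Mem. Amer. Math. Soc. 48 (1964).

[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

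[12] A. Rubbens, N. Bousselmi, J. M. Hendrickx and F. Glineur, *Performance estimation of second-order optimization methods on classes of univariate functions*, arXiv:2506.22764 (2025).
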